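# A Sharp Discount Threshold for Asynchronous Double Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning counters overestimation by letting one estimator select an action and the other evaluate it. Xiong et al. (2020) stated a finite-time bound for its asynchronous version with learning rate $t^{-\omega}$. Their statement covers every discount factor $\gamma\in(1/3,1)$ and every exploration strategy that visits all state-action pairs of each estimator within $L$ updates. We determine how far this bound can be improved. For fixed $\gamma<1/2$, the worst-case complexity is $\tilde\Theta(\epsilon^{-2/\omega}+L^{1/(1-\omega)})$, so the stated factors $L^4$ and $L^2$ become $1$ and $L$. For every $\gamma>1/2$ the statement is false: the error can stay constant forever, even in a deterministic MDP with one state. As $\gamma\downarrow1/2$, failure first becomes possible at $L=\tilde\Theta(1/(2\gamma-1))$. We also characterize the best threshold of any overestimation-free target rule with $K$ estimators and $m$ actions. It tends to $1/2$ as $m$ grows, and tolerating a fixed $\gamma>1/2$ takes $(1+o(1))\ln m/\ln\frac{\gamma}{2\gamma-1}$ estimators.

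## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is insensitive to the order of its updates. It converges under very general asynchronous schedules (Tsitsiklis, 1994), and a bound on the time needed to visit every state-action pair gives a finite-time guarantee (Even-Dar and Mansour, 2003). However, its target is a maximum of noisy estimates and is therefore biased upward (Thrun and Schwartz, 1993).

Double Q-learning (van Hasselt, 2010) replaces this maximum by a target whose bias is nonpositive when the two estimators are independent and unbiased. Xiong et al. (2020) began its finite-time analysis. Their Theorem 2 states that, for $\gamma\in(1/3,1)$ and covering number $L$, the asynchronous algorithm is $\epsilon$-accurate after

$$
\tilde O\left(\Big(\frac{L^4}{(1-\gamma)^6\epsilon^2}\Big)^{\frac1\omega}+\Big(\frac{L^2}{1-\gamma}\Big)^{\frac1{1-\omega}}\right) \tag{1}
$$

iterations. This would mean that overestimation can be removed while keeping the robustness of Q-learning to the update order.

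To our knowledge, no matching lower bound is available. *We ask for the true dependence on $L$, and whether any method can combine these two properties.*

### 1.1 Our contributions

- For fixed $\gamma<1/2$, we prove that the worst-case complexity is $\tilde\Theta(\epsilon^{-2/\omega}+L^{1/(1-\omega)})$. A polynomial bound continues to hold up to $\gamma=1/2+\Omega(1/L)$ (Theorem 1 and Proposition 1).
- For every $\gamma>1/2$, we give counterexamples to (1). One has three states and starts from zero, and it shows that the preceding range of $\gamma$ is tight up to a factor $\ln L$ (Theorem 2). Another runs along a single trajectory of a one-state MDP (Theorem 3).
- We characterize the largest discount factor that an overestimation-free rule with $K$ estimators can tolerate, and give a rule that converges below it (Theorem 4). With a fixed number of estimators and arbitrarily many actions, no rule improves on the threshold $1/2$.

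The mechanism is that a target avoiding overestimation must subtract a multiple of the disagreement between the estimators. The update order can turn an error into disagreement, which the target then turns into a larger error.

### 1.2 Related work

Finite-time bounds for asynchronous Q-learning are known in terms of covering, mixing and hitting times (Even-Dar and Mansour, 2003; Li et al., 2020, 2024; Peng, 2026). Our upper bound uses the block-wise method of Bertsekas and Tsitsiklis (1996) and Even-Dar and Mansour (2003). The idea of controlling the disagreement separately from the error comes from van Hasselt (2010) and Xiong et al. (2020).

For double Q-learning with a constant learning rate, Zhao et al. (2021) give the bound $\tilde O(L(1-\gamma)^{-7}\epsilon^{-2})$, where $L$ is a parameter of the sampling strategy. Weng et al. (2020) study the asymptotic mean-squared error, and Na and Lee (2024) analyze a variant with simultaneous updates. Ren et al. (2021) find spurious fixed points caused by persistent approximation noise. Our Theorems 2 and 3 have no noise other than the coin.

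Passing an error around a ring of states is an idea of Williams and Baird (1993). Their counterexamples to asynchronous policy iteration also use $\gamma>1/2$; see also Bertsekas and Yu (2010). Antrobius and Zhang (2026) show that a global learning rate can destabilize differential TD learning.

Lan et al. (2020) introduced the maxmin target and proved convergence for nonexpansive multi-estimator targets. We allow expansive and discontinuous targets. Our bias requirement is the property that van Hasselt (2010, 2013) proved for double and cross-validation estimators. Penalizing disagreement is itself a known device (e.g., Moskovitz et al., 2021).

## 2 Preliminaries on Double Q-learning and General Target Rules

### 2.1 Asynchronous double Q-learning

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, rewards bounded in absolute value by $R_{\max}$, and optimal values $Q^*,V^*$. Let $\|\cdot\|$ be the supremum norm and $V_{\max}=2R_{\max}/(1-\gamma)$. Initial tables have norm at most $V_{\max}/2$. The learning rate is $\alpha_t=t^{-\omega}$ for a fixed $\omega\in(0,1)$.

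At iteration $t\ge1$, a fair coin $i_t\in\{A,B\}$ is tossed independently of the past. The exploration strategy picks a pair $(s_t,a_t)$ using the past and $i_t$. A fresh reward $R_t$ and next state $s_t'$ are drawn. If $i_t=A$, then

$$
Q^A_{t+1}(s_t,a_t)=(1-\alpha_t)Q^A_t(s_t,a_t)+\alpha_t\Big(R_t+\gamma Q^B_t\big(s'_t,\arg\max_aQ^A_t(s_t',a)\big)\Big),
$$

and the case $i_t=B$ is symmetric. Other entries are unchanged, and ties go to the lowest index.

**Assumption 1** (Covering number; Xiong et al., 2020). Any $L$ consecutive updates of one table include every state-action pair.

The strategy must be allowed to see the coin, because otherwise this assumption cannot hold.

**Lemma 1.** *Suppose $|\mathcal S||\mathcal A|\ge2$ and $i_t$ is fair given the past and $(s_t,a_t)$. Then Assumption 1 fails almost surely for every $L$. The same is true if $|\mathcal S|\ge2$ and $i_t$ is fair given the past and $s_t$.*

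In view of the second statement, we do not require $s_{t+1}=s'_t$. Theorem 3 satisfies this requirement as well.

### 2.2 General target rules

Now take $K\ge2$ tables and $m=|\mathcal A|\ge2$ actions. Let $Q_t(s)\in\mathbb R^{K\times m}$ collect all entries at state $s$. The index $i_t$ is uniform on $\{1,\dots,K\}$, and the target is $R_t+\gamma f_{i_t}(Q_t(s'_t))$.

**Definition 1.** A *rule* consists of Borel maps $f_1,\dots,f_K:\mathbb R^{K\times m}\to\mathbb R$ with three properties.

1. If every row of $X$ equals $q$, then $f_i(X)=\max_aq_a$ and $f_i$ is continuous at $X$.
2. $f_i(cX+b)=cf_i(X)+b$ for scalars $c>0$ and $b$.
3. $f_i$ is continuous at almost every $X$.

A *test array* is a random matrix $X$ with independent bounded entries that are identically distributed within each column. A rule is *overestimation-free* if $\mathbb Ef_i(X)\le\max_a\mathbb EX_{1a}$ for every $i$ and every test array.

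Define the maxmin value, the disagreement, and a constant comparing them:

$$
M(X)=\max_a\min_iX_{ia},\qquad D(X)=\max_{a,i,j}(X_{ia}-X_{ja}),\qquad
\lambda_{K,m}=\sup_X\frac{\mathbb EM(X)-\max_a\mathbb EX_{1a}}{\mathbb ED(X)}.
$$

The supremum is over test arrays with $\mathbb ED(X)>0$.

Double Q-learning is an overestimation-free rule, since selection and evaluation use independent rows. The selecting row has a value of at least $M(X)$ at its chosen action. Hence double Q-learning satisfies the following with $\kappa=1$:

$$
M(X)-\kappa D(X)\le f_i(X)\le\max_{j,a}X_{ja}. \tag{2}
$$

## 3 Main results

We state the results and then sketch the argument. Complete proofs are in the Supplementary Materials. Throughout, $\delta\in(0,1)$, $C$ is a sufficiently large universal constant, and $c_0=1/20000$.

### 3.1 Convergence up to the threshold

**Theorem 1.** *Consider double Q-learning under Assumption 1, with $2\gamma-1\le c_0/L$. Let $\theta=\max\{1-2\gamma,\,c_0/L\}$ and $0<\epsilon\le V_{\max}$. Then $\mathbb P(\max_i\|Q_T^i-Q^*\|\le\epsilon)\ge1-\delta$ whenever*

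$$
T^\omega\ge\frac{CV_{\max}^2}{\theta^2\epsilon^2}\ln\frac{4|\mathcal S||\mathcal A|T}{\delta},
\qquad
T^{1-\omega}\ge\frac{CL}{\theta}\ln\frac{2V_{\max}}{\theta\epsilon}.
$$

For fixed $\gamma<1/2$, the statistical term does not involve $L$. At $\gamma=1/2$, the bound is $\tilde O((L^2/\epsilon^2)^{1/\omega}+L^{2/(1-\omega)})$. Both terms are tight for fixed $\gamma<1/2$, by the following elementary examples.

**Proposition 1.** *Let $L\ge2$ and $R_{\max}=1$, and start from zero. For each statement below, some MDP and strategy satisfy it together with Assumption 1.*

*(a) $\|Q_T^A-Q^*\|\ge1/2$ whenever $T^{1-\omega}\le(1-\omega)L/2$.*

*(b) $\mathbb P(\|Q_T^A-Q^*\|\ge T^{-\omega/2}/18)\ge3/32$ whenever $T^\omega\ge C$.*

### 3.2 Non-convergence above the threshold

**Theorem 2.** *Let $\gamma\in(1/2,1)$ and $\Lambda=4/((2\gamma-1)(1-\gamma)^2)$. There is a deterministic MDP with three states, three actions and $R_{\max}=4$ with the following property. For every $L\ge C_{\omega,\delta}\Lambda\ln\Lambda$, some strategy satisfies Assumption 1 and makes double Q-learning, started from zero, obey*

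$$
\mathbb P\big(\|Q_t^i-Q^*\|\ge1\text{ for all }t\text{ and }i\big)\ge1-\delta .
$$

*The strategy uses only the time and the coins, and $C_{\omega,\delta}$ depends only on $\omega$ and $\delta$.*

Thus, as $\gamma\downarrow1/2$, the smallest covering number that permits failure is $\Omega(\frac1{2\gamma-1})$ and $O(\frac1{2\gamma-1}\ln\frac1{2\gamma-1})$. Failure also occurs when the strategy controls only the actions along a trajectory.

**Theorem 3.** *For every $\gamma\in(1/2,1)$, there are a deterministic one-state MDP, initial tables, and a strategy with finite covering number such that the following holds with probability at least $1-\delta$. Both tables have error at least $1/2$ at all times, and the greedy action of $Q^A$ is suboptimal infinitely often.*

These results contradict Theorem 2 of Xiong et al. (2020). Its proof applies the synchronous drift bound for $Q^B-Q^A$ at each visit to a pair. That bound uses a coin which is fair given the visited pair, and by Lemma 1 this is incompatible with Assumption 1. Our examples do not contradict their synchronous theorem. Nor do they contradict van Hasselt's convergence theorem, in which the coin is tossed after the pair is chosen.

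### 3.3 The threshold for all overestimation-free rules

**Theorem 4.** *Fix $K,m\ge2$, and let $\gamma_{K,m}=1/(1+\lambda_{K,m})$.*

*(a) Let $\gamma>\gamma_{K,m}$. For every overestimation-free rule there are an MDP with $m$ actions, a constant $c>0$, and a strategy with finite covering number such that, starting from zero,*

$$
\mathbb P\big(\|Q^i_t-Q^*\|\ge c\text{ for all }t\text{ and }i\big)\ge1-\delta.
$$

*(b) Let $\gamma<\gamma_{K,m}$ and $\theta=1-\gamma/\gamma_{K,m}$. The rule $f_i=M-\lambda_{K,m}D$ is overestimation-free. Under Assumption 1, it is $\epsilon$-accurate with probability at least $1-\delta$ after*

$$
\tilde O\left(\Big(\frac{R_{\max}^2}{\theta^4\epsilon^2}\Big)^{\frac1\omega}+\Big(\frac{KL}{\theta}\Big)^{\frac1{1-\omega}}\right)\text{ iterations.}
$$

*(c) We have*

$$
\tfrac12(1-m^{-1/K})\le\lambda_{K,m}\le\min\{1,\ 1-m^{-1/K}+2m^{1/K}/K\}.
$$

*Moreover, $\lambda_{K,m}/(1-m^{-1/K})\to1$ as $m\to\infty$, uniformly in $K$.*

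It follows that $\gamma_{K,m}\to1/2$ whenever $K=o(\ln m)$. For a fixed $\gamma>1/2$, solving $1-m^{-1/K}=(1-\gamma)/\gamma$ shows that the least number of tables allowing a convergent overestimation-free rule is

$$
(1+o(1))\,\frac{\ln m}{\ln\big(\gamma/(2\gamma-1)\big)}\qquad(m\to\infty).
$$

### 3.4 Proof sketch of Theorem 4

**Part I: Extracting an expanding pattern.** On a nearly extremal test array, an overestimation-free rule lies on average about $\lambda_{K,m}D$ or more below $M$. We reinterpret samples of this array as tables that underestimate $Q^*$ by at most one unit. The rule then underestimates $V^*$ by nearly $1+\lambda_{K,m}$ units or more.

**Part II: Sustaining the pattern.** We arrange three layers of states in a ring. If $\gamma(1+\lambda_{K,m})>1$, a layer holding the pattern can write it into the next layer. The third layer then erases the old copy. A steering lemma carries out this cycle forever, despite random table choices and compulsory visits.

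**Part III: Matching the threshold.** Under (2), one backup multiplies a one-sided error by at most $\gamma(1+\kappa)$, which gives convergence below the threshold. We estimate $\lambda_{K,m}$ by reducing to Bernoulli columns.

## 4 Conclusion

Under a covering-number assumption, double Q-learning converges for every $L$ exactly when $\gamma\le1/2$. No overestimation-free rule with boundedly many tables has a larger threshold for all action sets. Guarantees for larger discount factors therefore need more tables or an assumption that balances their visits.

Three points remain open: the logarithmic gap between Theorems 1 and 2, the optimal powers of $L$ at $\gamma=1/2$, and the boundary case $\gamma=\gamma_{K,m}$.

## References

Antrobius, D. and Zhang, S. (2026). On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.

Bertsekas, D. and Tsitsiklis, J. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

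Bertsekas, D. and Yu, H. (2010). Distributed asynchronous policy iteration in dynamic programming. *Allerton Conference*.

Even-Dar, E. and Mansour, Y. (2003). Learning rates for Q-learning. *JMLR*, 5.

Lan, Q., Pan, Y., Fyshe, A., and White, M. (2020). Maxmin Q-learning: Controlling the estimation bias of Q-learning. *ICLR*.

Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72.

Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2020). Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. *NeurIPS*.

Moskovitz, T., Parker-Holder, J., Pacchiano, A., Arbel, M., and Jordan, M. (2021). Tactical optimism and pessimism for deep reinforcement learning. *NeurIPS*.

Na, H. and Lee, D. (2024). Finite-time analysis of simultaneous double Q-learning. arXiv:2406.09946.

Peng, Y. (2026). Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.

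Ren, Z., Zhu, G., Hu, H., Han, B., Chen, J., and Zhang, C. (2021). On the estimation bias in double Q-learning. *NeurIPS*.

Thrun, S. and Schwartz, A. (1993). Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*.

Tsitsiklis, J. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16.

van Hasselt, H. (2010). Double Q-learning. *NeurIPS*.

van Hasselt, H. (2013). Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.

Watkins, C. and Dayan, P. (1992). Q-learning. *Machine Learning*, 8.

Weng, W., Gupta, H., He, N., Ying, L., and Srikant, R. (2020). The mean-squared error of double Q-learning. *NeurIPS*.

Williams, R. and Baird, L. (1993). Analysis of some incremental variants of policy iteration. Technical Report NU-CCS-93-11, Northeastern University.

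Xiong, H., Zhao, L., Liang, Y., and Zhang, W. (2020). Finite-time analysis for double Q-learning. *NeurIPS*. arXiv:2009.14257.

Zhao, L., Xiong, H., and Liang, Y. (2021). Faster non-asymptotic convergence for double Q-learning. *NeurIPS*.

# Supplementary Materials

An *entry* is a triple $(i,s,a)$. The *mass* of a set of iterations is the sum of their learning rates. In an update $x\leftarrow(1-\alpha_t)x+\alpha_t(h_t+w_t)$ with conditionally centered noise $w_t$, we call $h_t$ the *pull*. We use two facts repeatedly.

- After noiseless updates of total mass $\sigma$, a value is a convex combination of its initial value and its pulls. The initial value has weight at most $e^{-\sigma}$.
- Since the learning rates decrease, each is at most the average of any set of earlier ones.

## A Proof of Lemma 1

Fix a pair, or a state for the second statement. Divide time into stretches of $2L$ iterations. Given the past, with probability $2^{-2L}$ the coin shows $A$ at exactly those iterations of the next stretch that visit the fixed pair or state. In that case, one table receives at least $L$ consecutive updates that omit some pair. Almost surely this happens in some stretch. ∎

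## B Proofs of Theorem 1 and Proposition 1

We prove a statement that also covers Theorem 4(b).

**Proposition 2.** *Suppose Assumption 1 and one of the following hold.*

*(i) The rule satisfies (2) with $\kappa\ge0$, and $\theta=1-\gamma(1+\kappa)>0$.*

*(ii) The rule is double Q-learning, $\kappa=1$, $\theta=c_0/L$, and $|2\gamma-1|\le\theta$.*

*Let $W=V_{\max}$ for double Q-learning, and $W=2R_{\max}/\theta$ for other rules. For $0<\epsilon\le W$, all tables are $\epsilon$-accurate at time $T$ with probability at least $1-\delta$, provided*

$$
T^\omega\ge\frac{CW^2}{\theta^2\epsilon^2}\ln\frac{2K|\mathcal S||\mathcal A|T}{\delta},\qquad
T^{1-\omega}\ge\frac{CKL}{\theta}\ln\frac{2W}{\theta\epsilon}. \tag{3}
$$

Theorem 1 is case (i) when $1-2\gamma\ge c_0/L$, and case (ii) otherwise. In both cases, $\theta\le1-\gamma$ and $\gamma(1+2\kappa)\le2$.

### B.1 Part I: Removing the noise

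**Step 1: Boundedness.** Let $V=R_{\max}/(1-\gamma)$. All entries, all targets and all values of $Q^*$ lie in $[V-W,V]$. For double Q-learning, this is immediate by induction. For other rules, the inductive step follows from (2): a target is at most $R_{\max}+\gamma V=V$ and at least $-R_{\max}+\gamma V-(1-\theta)W=V-W$.

**Step 2: Concentration.** Work on $[t_0,T]$ with $t_0=\lceil T/2\rceil$. There, $T^{-\omega}\le\alpha_t\le\bar\alpha:=2T^{-\omega}$. Put $\eta=\theta\epsilon/8$.

The error $e_t^i=Q^*-Q_t^i$ has pull

$$
h^i_t(s,a)=\gamma\,\mathbb E_{s'\mid s,a}\big[V^*(s')-f_i(Q_t(s'))\big].
$$

Its noise $w_t$ is conditionally supported on an interval of length $W$. For each entry, start from $Z_{t_0}=0$. Set $Z_{t+1}=(1-\alpha_t)Z_t+\alpha_tw_t$ when the entry is updated, and $Z_{t+1}=Z_t$ otherwise.

Condition on the past and on the chosen entry. At an update, Hoeffding's lemma and convexity give, for every real $\beta$,

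$$
\mathbb E[e^{\beta Z_{t+1}}\mid\cdot\,]\le e^{(1-\alpha_t)\beta Z_t+\alpha_t\beta^2\bar\alpha W^2/8}\le(1-\alpha_t)e^{\beta Z_t}+\alpha_te^{\beta^2\bar\alpha W^2/8}.
$$

Thus $\mathbb Ee^{\beta Z_t}\le Te^{\beta^2\bar\alpha W^2/8}$, and so $\mathbb P(|Z_t|>\eta)\le2Te^{-\eta^2T^\omega/W^2}$. By (3) and a union bound, $|Z_t|\le\eta$ for all entries and all $t\in[t_0,T]$ with probability at least $1-\delta/2$.

**Step 3: Counting updates.** Call $b=\lceil4KLT^\omega\rceil$ consecutive iterations a *block*, and $w=\lfloor T^\omega/16\rfloor$ consecutive iterations a *window*.

By Chernoff's bound and (3), the following holds with probability at least $1-\delta/2$. Each table gets at least $b/(2K)$ updates in every block and, in case (ii), at least $w/4$ updates in every window.

Assumption 1 then gives every entry mass at least $1$ in each block. In case (ii), (3) implies $T^\omega\ge400L$, so every entry also gets mass at least $1/(100L)$ in each window.

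From now on we argue pathwise on these events. The process $y_t=e_t-Z_t$ follows noiseless updates with pulls $h_t$.

### B.2 Part II: Bounding the error

Let $k=\lceil4\theta^{-1}\ln(3W/\eta)\rceil$ and $\eta'=\eta/(1-\gamma)$.

**Step 1: Overestimation.** Suppose $y\ge-N$ from some time on, where $N\ge\eta'-\eta$. By (2), all later pulls are at least $-\gamma(N+\eta)$. The fixed point of $N\mapsto\gamma(N+\eta)$ is $\eta'-\eta$. After one block, the distance from the bound $N$ to this point shrinks by the factor $(1+\gamma)/2$.

Starting from $N=3W$, after $k$ blocks we have $x_t:=y_t+\eta'\ge0$ at all remaining times. Also $x_t\le3W$ and $|e_t-(x_t-\eta')|\le\eta$.

**Step 2: Contraction of the pulls.** We claim the following.

> If $G\ge6\eta/\theta$ and $0\le x_u\le G$ for all $u\in[t-w,t]$, then every pull of $x$ at time $t$ is at most $(1-\theta/2)G$.

Let $U_u=\max_{i,j}\|x^i_u-x^j_u\|\le G$. At every state, $V^*-M\le G-\eta'+\eta$ and $D\le U_t+2\eta$. By (2), the pulls $\tilde h=h+\eta'$ of $x$ satisfy

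$$
\tilde h_t\le\gamma(G+\kappa U_t)+3\eta. \tag{4}
$$

This proves the claim in case (i).

In case (ii), fix $(s,a)$ and define

$$
\nu_u=\mathbb E_{s'\mid s,a}\min_{a'}\big[V^*(s')-Q^*(s',a')+x^A_u(s',a')\big]\in[0,G].
$$

Table $B$ reads a value of at most $\max_{a'}Q^A(s',a')$. Table $A$ reads a value of at least this maximum minus $D$. Therefore

$$
\tilde h_u^B(s,a)\ge\gamma\nu_u,\qquad \tilde h^A_u(s,a)\le\gamma(\nu_u+G)+3\eta. \tag{5}
$$

By (5) and its mirror image, all pulls in the window lie in $[0,G']$, where $G'=(1+2\theta)G\le2G$. The window has mass at most $1/8$. Hence each entry, and therefore $\nu$, varies by at most $G/4$ in it.

Since $\gamma\ge1/3$, one of two alternatives holds throughout the window:

- $\nu\ge G/4$, and every pull of $x^B(s,a)$ is at least $G/12$;
- $\nu\le3G/4$, and every pull of $x^A(s,a)$ is at most $G'-G/12$.

The pulls in the window carry weight at least $1-e^{-1/(100L)}\ge1/(200L)$. In either alternative,

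$$
x_t^A(s,a)-x^B_t(s,a)\le G'-\frac{G}{2400L}\le(1-6\theta)G.
$$

By symmetry, $U_t\le(1-6\theta)G$. Now (4) gives $\tilde h_t\le(1+\theta-2\theta+\theta/2)G$, which proves the claim.

**Step 3: Iteration.** Suppose $x\le G$ from some time on, with $G\ge6\eta/\theta$. After one window and one block, the claim yields $x\le(1-\theta/4)G$ at all remaining times. Starting from $G=3W$, at most $k$ repetitions give $x\le6\eta/\theta$.

Steps 1 and 3 take at most $3kb$ iterations, and $3kb\le T-t_0$ by (3). Hence $\|e_T^i\|\le6\eta/\theta+\eta'+\eta\le\epsilon$. ∎

### B.3 Proof of Proposition 1

(a) Take one state and two actions, both with reward $1$. Use the second action only at every $L$-th update of each table. Its mass up to time $T$ is at most

$$
\sum_{j\le T/L}(jL)^{-\omega}\le \frac{T^{1-\omega}}{(1-\omega)L}\le\frac12.
$$

Its estimate is therefore at most half of its true value $1/(1-\gamma)$.

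(b) Take one action and two states. The first state gives a uniform reward in $\{-1,1\}$ and leads to the second, which is absorbing with reward $0$. Each table alternates between the states.

Given the coins, the error of $Q_T^A$ at the first state is a weighted sum of independent signs. The last $\lfloor T^\omega/4\rfloor$ iterations have mass at most $1/2$, so each update among them has weight at least $T^{-\omega}/2$. With probability at least $1/2$, the entry has at least $T^\omega/20$ such updates. The variance is then $\sigma^2\ge T^{-\omega}/80$.

The fourth moment is at most $3\sigma^4$. By the Paley–Zygmund inequality, the error has absolute value at least $\sigma/2$ with conditional probability at least $3/16$. ∎

## C Proof of Theorem 2

### C.1 Part I: The construction

The states are $\mathbb Z_3$, and every action leads from $s$ to $s-1$. Actions $0,1,2$ have gaps $\Delta_0=0$ and $\Delta_1=\Delta_2=1$. Put $v_0=1+2\gamma$ and $v_1=v_2=0$, and let

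$$
r(s,a)=v_s-\gamma v_{s-1}-\Delta_a.
$$

Then $|r|\le4$ and $Q^*(s,a)=v_s-\Delta_a$.

Define the *shortfall* $u^i(s,a)=v_s-Q^i(s,a)$. The *reading* of table $A$ at $s$ is $u^B(s,\arg\min_au^A(s,a))$, and symmetrically for $B$. A shortfall at $(s,a)$ has pull $\Delta_a$ plus $\gamma$ times its table's reading at $s-1$. All shortfalls stay in $[0,H]$, where $H=1/(1-\gamma)\ge v_0$.

Set $\zeta=\gamma-1/2$ and $d=(1-\gamma)\zeta/2$, so that $H/d=\Lambda$. Let $\tau=\max\{\tau_0,20\ln\Lambda\}$, where $\tau_0\ge210$ is chosen below. For a large enough $C_{\omega,\delta}$, we have $L':=\lfloor L/2\rfloor\ge9+6(\tau+1)\Lambda$.

Divide time into deterministic phases, each of mass in $[\tau,\tau+1]$. Round $s=1,2,\dots$ consists of two phases, with states read modulo 3.

- **Write $s$.** Table $A$ is assigned $(s,0)$ and $(s,2)$. Table $B$ is assigned $(s,0)$ and $(s,1)$.
- **Erase $s-1$.** Both tables are assigned all three pairs at $s-1$.

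Divide the updates of each table into frames of length $L'$. The last nine slots of a frame are reserved, one for each pair. If a pair has not yet been visited in the frame, its slot is *forced* to visit it. All other updates cycle through the assigned pairs. Any $L$ consecutive updates contain a full frame, so Assumption 1 holds surely.

### C.2 Part II: Two estimates

By Hoeffding's inequality, a phase starting at time $t$ gives both tables mass at least $\tau/4$, except with probability $2e^{-\tau t^\omega/16}$. Choose $\tau_0$ so that these probabilities sum over all $t\ge1$ to at most $\delta$. We work on the event that no phase is exceptional.

**Assigned entries approach their pulls.** In a phase, the reserved slots of one table have mass at most $9(1+(\tau+1)/L')\le18$. Each assigned entry thus gets mass at least $(\tau/4-18)/3-1\ge\tau/20$. If its pulls stay in an interval, it ends the phase within $He^{-\tau/20}\le d$ of that interval.

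**Unassigned entries barely move.** A forced update of an entry is preceded by at least $L'-9$ iterations that do not update it. Its learning rate is at most their average. Every entry is assigned at least once in any six consecutive phases. So before its first assignment, and between consecutive assignments, it moves by at most $6H(\tau+1)/(L'-9)\le d$.

### C.3 Part III: Induction over rounds

Call a state *high* if both readings are at least $2$, and *low* if both are at most $\zeta$. Until their first assignments, state $0$ is high and states $1,2$ are low. We show that in round $s$, state $s-1$ is high during the write phase and state $s-2$ is low during the erase phase.

Suppose $s$ is written while $s-1$ is high. Afterwards, and until its erase phase begins, the four written shortfalls are at least $\Delta_a+2\gamma-2d$. The other two, $u^A(s,1)$ and $u^B(s,2)$, are at most $1+\zeta$, by the initialization or by (6) for the previous erasure.

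Since $2\gamma-2d>1+\zeta$, table $A$ selects action $1$ and table $B$ selects action $2$. Both readings are then at least $1+2\gamma-2d\ge2$, so $s$ is high.

Now suppose a state is erased while the state it leads to is low. Afterwards, and until its own next assignment, each of its shortfalls lies in

$$
[\Delta_a-2d,\ \Delta_a+\gamma\zeta+2d]=[\Delta_a-2d,\ \Delta_a+\zeta]. \tag{6}
$$

Since $\zeta<1-2d$, both tables select action $0$. The state is therefore low until it is next written. This completes the induction.

At every time, some state is high for one of the two reasons above: it is the untouched state $0$, or it has been written. At that state, both shortfalls of action $0$ exceed $1$. ∎

## D Proof of Theorem 3

### D.1 Part I: A steering lemma

Suppose at least one pair is *idle*, meaning that entries at idle pairs never influence the targets of the other, *active*, entries. A *configuration* is the vector of active entries. The *drift* of an entry is its pull minus its value.

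A *move* is a segment between two configurations that differ in exactly one entry. It is *driven* if, on a neighborhood of the segment, the drift of that entry points in the direction of the move and is bounded away from zero. An *itinerary* is an eventually periodic path of driven moves whose period moves every active entry.

**Lemma 2.** *Start any rule at the first configuration of an itinerary, and let $\eta_0>0$. There is a strategy with finite covering number such that, with probability at least $1-\delta$, all moves are completed in order and the configuration always stays within $\eta_0$ of the current move.*

**Step 1: Constants.** There are finitely many distinct moves. Choose $0<\mu\le\min\{1,\eta_0\}$ so that each move has length at least $\mu$ and forward drift at least $\mu$ on its $\mu$-neighborhood.

Let $B\ge1$ bound the lengths of the moves and the sampled temporal differences of active entries on these neighborhoods. Such a bound exists because Definition 1 makes $f_i$ bounded on bounded sets.

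Choose $N$ so that any $N$ consecutive moves involve every active entry. Put

$$
\eta=\mu/5,\qquad \tau=K(B+1)/\mu,\qquad\bar\tau=N(\tau+1),\qquad n_0=|\mathcal S||\mathcal A|.
$$

**Step 2: The strategy.** Divide the updates of each table into frames of length $L$. The last $n_0$ updates of each frame sweep all pairs in a fixed order. This ensures Assumption 1.

Before a time $t_0$, all other updates go to an idle pair. We take $L\ge t_0+n_0$, so no active entry changes before $t_0$.

From $t_0$ on, execute the moves in order. Outside sweeps, update the moving entry when its table is drawn, and an idle pair otherwise. A move ends when its entry reaches or passes the endpoint.

**Step 3: A good event.** For an active entry $z$, let $w_t(z)$ be its noise if $z$ is updated at time $t$ from a configuration in one of the neighborhoods. Otherwise let $w_t(z)=0$. We require that every interval $I\subset[t_0,\infty)$ of mass at most $\bar\tau$ satisfy

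$$
\Big|\sum_{t\in I}\alpha_t\big(\mathbf 1\{i_t=i\}-1/K\big)\Big|\le\eta,\qquad
\Big|\sum_{t\in I}\alpha_tw_t(z)\Big|\le\eta
$$

for all $i$ and $z$. By the maximal Azuma inequality, this fails with probability at most

$$
\sum_{t\ge t_0}2K(1+n_0)\exp\Big(-\frac{\eta^2t^\omega}{8B^2\bar\tau}\Big),
$$

which is at most $\delta$ for large $t_0$.

The sweeps in such an interval have mass at most $Kn_0(\alpha_{t_0}+\bar\tau/L)$. Take $t_0$ and then $L$ so large that this is at most $\eta/B$. In particular, $B\alpha_{t_0}\le\eta$.

**Step 4: Tracking.** On the good event, we show by induction on time that the configuration stays within $3\eta$ of the current move, and that each move takes mass at most $\tau+1$.

An entry ends its move within $\eta$ of the endpoint. Until its next move, only sweeps change it, by at most $\eta$ in total. So all resting entries are within $2\eta$ of their prescribed values, and the moving entry starts within $2\eta$ of its prescribed value.

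After mass $\sigma$ has elapsed in a move, the moving entry has received mass at least $(\sigma/K-2\eta)_+$. Its forward displacement is therefore at least

$$
\mu(\sigma/K-2\eta)_+-\eta.
$$

This is never below $-\eta$, which keeps the configuration within $3\eta$ of the move. Once $\sigma\ge\tau$, it is at least $B+2\eta$, so the move has ended. ∎

### D.2 Part II: An itinerary with one state

Since $\gamma>1/2$, we can choose $1=z_1<z_2<\dots<z_n<2$ with $z_{k+1}<2\gamma z_k$ and $\gamma z_n>1$.

The active actions are $0,1,1',2,\dots,n$. Their gaps are $\Delta_0=\Delta_1=\Delta_{1'}=0$ and $\Delta_k=z_k/2$ for $k\ge2$. Action $a$ has reward $1-\Delta_a$, so $V^*=1/(1-\gamma)>2$.

Add one more action with reward $-2V^*$ and initial entries $-1$. The active entries will start in $[0,V^*]$. By induction they remain there, while the added entries remain at most $-1$. The added action is never greedy, so it is idle.

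Write $u_a=V^*-Q^A(a)$ and $v_a=V^*-Q^B(a)$. The pull of $u_a$ is $\Delta_a+\gamma v_g$, where $g$ minimizes $u$, and symmetrically for $v_a$. Choose $c>0$ so small that

$$
1+c<\gamma z_n,\qquad \Delta_{k+1}+(n+1)c<\min\{1,\gamma z_k\}\quad(1\le k<n).
$$

Then choose $0<c_1<c_2<c_3$ with $\gamma c_3<c_1$ and $c_3<\gamma c$. Start from

$$
(u_0,u_1,u_{1'})=(c_1,c_2,1),\qquad(v_0,v_1,v_{1'})=(c,1,1),\qquad u_k=v_k=z_k\quad(k\ge2).
$$

Perform the following moves, one entry at a time. The third column lists every action that can be greedy in the moving table, including ties.

| | Moves | Greedy action | Pull |
|---|---|---|---|
| 1 | For $k=2,\dots,n$, lower $u_k$ to $\Delta_k+c$ | $0$ | $\Delta_k+\gamma c$ |
| 2 | Raise $u_0$ to $c_3$ | $0$ or $1$ | $\ge\gamma c$ |
| 3 | Lower $v_0$ to $c_1$, then $v_{1'}$ to $c_2$ | $0$ | $\gamma c_3$ |
| 4 | For each $k=1,\dots,n-1$ in turn: for $j=0,\dots,k$, raise $u_j$ to $\Delta_{k+1}+(k+2-j)c$ | $k$ or $k+1$ | $\ge\gamma z_k$ |
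| 5 | Raise $u_0$ and $u_{1'}$ to $1+c$, then $u_1$ to $1$ | $n$ | $\gamma z_n$ |
| 6 | For $k=n,\dots,2$, raise $u_k$ to $z_k$ | $k$ or $k-1$ | $\ge\Delta_k+\gamma z_{k-1}$ |
| 7 | Lower $u_0$ to $c$, then $u_{1'}$ to $1$ | $0$, or $1$ while $u_0\ge1$ | $\gamma c_1$ or $\gamma$, respectively |

To check the third column, note that stage $k$ of row 4 ends with

$$
1>u_0>u_1>\dots>u_{k+1}=\Delta_{k+1}+c,
$$

while $u_{1'}=1$ and $u_j=\Delta_j+c$ for $j>k+1$.

By the choice of constants, each pull lies strictly beyond the current value in the direction of motion, on the whole closed segment. For row 6 this uses $\Delta_k<\gamma z_{k-1}$. An action that is not greedy at a point is also not greedy nearby. By compactness, all moves are driven.

The final configuration has

$$
(u_0,u_1,u_{1'})=(c,1,1),\qquad(v_0,v_1,v_{1'})=(c_1,1,c_2),\qquad u_k=v_k=z_k\quad(k\ge2).
$$

This is the initial configuration with the tables exchanged and the actions $1,1'$ exchanged. Repeating the moves under these exchanges closes a cycle that moves every active entry.

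Along the cycle, $u_{1'}\ge1$ and $v_1\ge1$, although both actions are optimal. In row 5, the suboptimal action $n$ is greedy with margin at least $c$. Lemma 2 with $\eta_0=c/3$ proves the theorem. ∎

## E Proof of Theorem 4

### E.1 Part I: Extracting an expanding pattern

Let $\gamma>\gamma_{K,m}$, so that $\lambda:=(1-\gamma)/\gamma<\lambda_{K,m}$. Some test array satisfies

$$
\mathbb EM(X)-\max_a\mathbb EX_{1a}>\lambda\,\mathbb ED(X).
$$

Adding small independent centered uniform variables preserves this inequality, so we may assume that $X$ has a density. For an overestimation-free rule, it follows that $\mathbb E[M(X)-f_i(X)-\lambda D(X)]>0$ for every $i$.

By the strong law of large numbers, there are matrices $X^1,\dots,X^J$ with

$$
\sum_j\big(M(X^j)-f_i(X^j)\big)>\lambda\sum_jD(X^j)\qquad\text{for all }i.
$$

They can be chosen so that $D(X^j)>0$ and every $f_i$ is continuous at every $X^j$.

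Set $Y^j=(X^j-M(X^j))/D(X^j)$, and let $p_j$ be probabilities proportional to $D(X^j)$. Then $M(Y^j)=0$, $D(Y^j)=1$, and $\sum_jp_jf_i(Y^j)<-\lambda$. Since $\gamma(1+\lambda)=1$, there is $c>0$ with

$$
\gamma\Big(1-\sum_jp_jf_i(Y^j)\Big)>1+2c\qquad\text{for all }i. \tag{7}
$$

Put $q^j_a=\min_iY^j_{ia}$. Then $\max_aq^j_a=0$ and $0\le Y^j_{ia}-q^j_a\le1$.

### E.2 Part II: Sustaining the pattern

**Step 1: The MDP.** The active states are $(\ell,j)$, with layer $\ell\in\mathbb Z_3$ and $1\le j\le J$. From $(\ell,j)$, every action leads to $(\ell-1,j')$ with probability $p_{j'}$. Action $a$ has reward $v_\ell+q^j_a-\gamma v_{\ell-1}$.

Here $v_1=v_2=0$, and $v_0$ is large enough that $\gamma v_0>1+2c$ and $v_0+q^j_a\ge2c$ for all $j,a$. Then $Q^*((\ell,j),a)=v_\ell+q^j_a$. An isolated absorbing state with reward zero supplies the idle pairs.

In table $i$, the errors $Q^*-Q^i$ of layer $\ell+1$ have pull

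$$
\Gamma_i(\ell)=\gamma\Big(v_\ell-\sum_jp_jf_i(Q(\ell,j))\Big).
$$

**Step 2: Types of layer.** Call a layer *clean* if all its errors equal $c$. Call it *charged* if its errors are

$$
1+2c-(Y^j_{ia}-q^j_a)\in[2c,1+2c],
$$

that is, if $Q(\ell,j)=v_\ell-1-2c+Y^j$.

A layer is *high* if it is charged, or if it is layer $0$ with its initial zero entries. By (7) and the choice of $v_0$, a high layer has all errors at least $2c$, and $\Gamma_i>1+2c$.

A layer is *low* if it is clean, or if it is layer $1$ or $2$ with its initial zero entries. A low layer has all errors at most $c$, and $\Gamma_i\le\gamma c<c$.

Each $\Gamma_i$ is continuous at all of these configurations.

**Step 3: The itinerary.** Suppose layer $\ell$ is high and the other two are low. This holds initially with $\ell=0$.

First raise the errors of layer $\ell+1$, one at a time, to their charged values. Their pulls exceed $1+2c$, so these moves are driven. Next lower the errors of layer $\ell$ to $c$. Their pulls come from the low layer $\ell-1$ and are below $c$, so these moves are also driven.

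Now layer $\ell+1$ is high and the other two are low. Repeating this gives an itinerary on which some layer is always high. Lemma 2 with $\eta_0=c$ proves part (a).

### E.3 Part III: Matching the threshold

The map $M-\lambda_{K,m}D$ satisfies Definition 1 and (2). It is overestimation-free by the definition of $\lambda_{K,m}$; a test array with $\mathbb ED=0$ is deterministic and has no bias. Part (b) now follows from Proposition 2. It remains to prove part (c). Write $p_0=m^{-1/K}$.

**Step 1: Lower bound.** Take $m-1$ Bernoulli$(p)$ columns and one column identically equal to $p$. Then $M=1$ if some Bernoulli column is all ones, and $M=p$ otherwise. Since $D\le1$,

$$
\lambda_{K,m}\ge(1-p)\big(1-(1-p^K)^{m-1}\big).
$$

The choice $p=p_0$ gives $\lambda_{K,m}\ge(1-p_0)/2$. For $m\ge3$, take $p^K=(\ln m)/m$ instead. Concavity of $1-e^{-x}$ gives

$$
\lambda_{K,m}\ge(1-p_0)\Big(1-\frac{\ln\ln m}{\ln m}\Big)(1-m^{-1/2}). \tag{8}
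$$

**Step 2: A scalar inequality.** Let $\phi(p)=1-p^K-(1-p)^K$. It is at least $Kp^{K-1}(1-p)$ and at least $Kp(1-p)^{K-1}$. Hence, for $0<p<1$,

$$
\frac{1-p}{\phi(p)}\le1-p+\frac pK+\frac{(1-p)^2}{Kp}\le1-p+\frac1{Kp}=:\psi(p).
$$

The function $\psi$ is decreasing. For $p\le p_0$, the inequality $p^j(p_0-p)\le p_0^{j+1}/(ej)$ gives

$$
p^K\big(\psi(p)-\psi(p_0)\big)=p^K(p_0-p)+\frac{p^{K-1}(p_0-p)}{Kp_0}\le\frac{p_0^{K-1}}K.
$$

With $\lambda_0=\psi(p_0)$, we obtain

$$
p^K\big(1-p-\lambda_0\phi(p)\big)_+\le\frac{\phi(p)}{mKp_0}\qquad(0\le p\le1). \tag{9}
$$

**Step 3: Upper bound.** For any test array, let $p_a(x)=\mathbb P(X_{1a}>x)$. The expected range of column $a$ is $d_a=\int\phi(p_a(x))\,dx\le\mathbb ED$. Moreover,

$$
\xi_a:=\min_iX_{ia}-\mathbb EX_{1a}-\lambda_0d_a=\int\Big(\mathbf 1\{\min_iX_{ia}>x\}-p_a(x)-\lambda_0\phi(p_a(x))\Big)dx.
$$

Take positive parts inside the integral and apply (9). This gives $\mathbb E(\xi_a)_+\le d_a/(mKp_0)$. Therefore

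$$
\mathbb EM-\max_a\mathbb EX_{1a}\le\lambda_0\,\mathbb ED+\sum_a\mathbb E(\xi_a)_+\le\Big(1-p_0+\frac2{Kp_0}\Big)\mathbb ED.
$$

Also $\lambda_{K,m}\le1$, because the double estimator built from two rows is overestimation-free and is at least $M-D$.

**Step 4: Uniform asymptotics.** We have $1-p_0\ge p_0(\ln m)/K$. The two upper bounds therefore give

$$
\frac{\lambda_{K,m}}{1-p_0}\le\min\Big\{1+\frac{2}{p_0^2\ln m},\ \frac1{1-p_0}\Big\}.
$$

Use the first term when $p_0\ge(\ln m)^{-1/3}$, and the second otherwise. The ratio is then at most $1+O((\ln m)^{-1/3})$, uniformly in $K$. Together with (8), this proves part (c). ∎
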